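# LaserTank is not decidable in time $n^{2.9}$ and subpolynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LaserTank on rectangular boards with $n$ cells, where the tank stays in one column and the only blocks are mirrors and solid blocks. Up to polylogarithmic factors, this NP-complete problem is complete for nondeterministic time $n^2$ with simultaneous space $n$, already on boards with a constant number of rows. It follows, with no unproved hypothesis, that no deterministic random-access machine solves it in time $n^{2.9}$ and space $n^{o(1)}$. The proof builds a rewritable memory from mirrors that can never move back.

## 1 Introduction

In the puzzle game *LaserTank*, a tank rearranges a board by shooting at it until its laser can reach a goal. Alexandersson and Restadh [2] placed it among the NP-hard games, next to *Sokoban* [6] and *Minesweeper* [8]. They turn a 3-SAT formula with $V$ variables and $C$ clauses into a board with $(7V+9C+4)(7C+9)$ cells, and observe that mirrors and solid blocks suffice. They also check a solution of $k$ steps on $n$ cells in time $O(kn)$, but do not bound $k$.

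Throughout, *LaserTank* is the solvability problem for their most restricted version: the tank stays in one column, and there are no movable blocks other than mirrors. The board is given as an array of $n$ cells. We prove the following, where $\tilde O$ hides polylogarithmic factors and $H$ is an absolute constant.

**Theorem 1.** *LaserTank is complete, under local reductions of size $\tilde O(n)$, for the class $\mathcal Q$ of languages accepted nondeterministically in time $\tilde O(n^2)$ and simultaneous space $\tilde O(n)$. Hardness holds on boards with $H$ rows.*

This has consequences that NP-hardness alone does not give. Let $c_0=2.903\ldots$ be the largest root of $c^3-2c^2-4c+4$.

**Theorem 2.** *The following hold for random-access machines, even on boards with $H$ rows.*

*(a) For every $c<c_0$ there is $\delta>0$ such that LaserTank has no deterministic algorithm with time $O(n^c)$ and space $O(n^\delta)$.*

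*(b) For every $\varepsilon>0$, it has no nondeterministic algorithm with time $O(n^{2-\varepsilon})$ and space $O(n^{1-\varepsilon})$.*

We also determine how long solutions must be, and how far the board in [2] can be shrunk.

**Theorem 3.** *(a) Every solvable board can be solved with at most $n^2$ shots. There are arbitrarily large solvable boards with $H$ rows that need $\Omega(n^2)$ shots.*

*(b) 3-SAT reduces in polynomial time to boards with $H$ rows and $O(C\log V)$ columns. No polynomial-time reduction achieves $O(C^{1-\varepsilon})$ cells for a fixed $\varepsilon>0$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

For comparison, Williams proved a time-space bound with exponent $2\cos(\pi/7)=1.801\ldots$ for SAT [11]. He obtained the exponent $c_0$ for $\Sigma_2$-SAT [12], which is not believed to be in NP. Hierarchy theorems give arbitrarily large exponents for artificial NP-complete problems, and for certain pebble games in P [1]. We know of no earlier superquadratic bound of this kind for an NP-complete problem that was studied for its own sake. Theorem 2 says nothing new about SAT, because the generic reduction from LaserTank to SAT squares the size.

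The deduction of Theorem 2(a) from Theorem 1 is Williams's alternation-trading argument. It corresponds to the case $\alpha=1/2$ of the generic slowdown rule of Mudigonda and Williams [9], and we write it out for completeness. Our main contribution is Theorem 1. The difficulty there is that every push of a mirror is irreversible, and yet $O(n)$ mirrors must carry out $n^2$ steps of computation.

### 1.1 Short background on time and space

A *random-access machine* has a read-only input, a memory of bits, and a processor state of $O(\log n)$ bits. In each step the state addresses one bit of the input or the memory. The next state, and the new value of an addressed memory bit, are computed in polylogarithmic time from the state, the bit read, and possibly a nondeterministic bit. Space $s$ means that only the first $s$ memory bits are used. This model agrees with the usual word RAM up to polylogarithmic factors.

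A reduction is *local* if the dimensions of its output, and any given symbol of it, can be computed in polylogarithmic time with random access to the input.

We reduce from a simpler model. A *sweeping machine* has a nondeterministic finite control and a fixed number of tapes of $m\ge2$ bits each. Initially the first tape holds the input and the others hold zeros. A *pass* visits the cells of one tape from left to right, and either reads them all or overwrites them all. In each step, the machine picks a tape and handles the next cell of its current pass, or starts a new pass if none is in progress there. It learns whether that cell was the last one.

Larger alphabets, including a blank for padding, are coded in blocks. Given a list of records, a sweeping machine can do two useful things.

- It can run one step of a fixed one-tape Turing machine inside every record, using $O(1)$ passes.
- It can sort the records stably by $b$-bit keys, using $O(b)$ passes. This is radix sort. In each round it guesses the marked key bit of each record, copies the record to one of two tapes while checking the guess and moving the mark, and then concatenates the two lists.

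The next lemma checks memory accesses by sorting, an idea of Gurevich and Shelah [7].

**Lemma 4.** *There is a sweeping machine $U$ with the following property. For every $A\in\mathcal Q$ there is a local map from strings $z$ of length $n$ to strings $u$ of length $m=\tilde O(n)$, such that $U$ accepts $u$ within $m$ passes if $z\in A$, and does not accept $u$ if $z\notin A$.*

*Proof.* Fix a machine for $A$, and let it idle once it accepts. The string $u$ contains its initial state, a *memory list* with a record (address, value) for each input and memory bit, and $n$ blank *step records*.

A step record has fields for the old state, the new state, the address, the bits read and written, and the nondeterministic bit. It also contains polylogarithmic scratch space and the program of a one-tape Turing machine. This program checks that the fields describe a legal step, and marks the record if the new state accepts.

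The machine $U$ simulates $n$ steps at a time, as follows.

1. Fill a copy of the blank step records with guesses, and check them all by running a universal Turing machine inside each.
2. Using two copies of this list, check that each old state equals the preceding new state. Compare the first old state with the stored state, and store the last new state.
3. Append the step records to the memory list and sort stably by address. Each memory record is now followed by its accesses in chronological order. Scan the list, checking that each bit read is the latest value at its address, and write out the updated memory list.
4. Accept if a step record is marked.

Such a phase uses polylogarithmically many passes, and $\tilde O(n)$ phases suffice. Pad $u$ to a length $m=\tilde O(n)$ that exceeds both the number of passes and the length of all lists. The regular format of $u$ makes the map local. ∎

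## 2 LaserTank

Each cell is empty or holds a solid block ■, a mirror, the tank or the goal. The tank faces east. It may move to an empty cell directly north or south of it, or fire.

The mirror ◣ reflects a beam between the north and east sides of its cell. Likewise ◤ joins south and east, ◥ joins south and west, and ◢ joins north and west. A beam that meets one of the other two sides stops, and pushes the mirror one cell forward if that cell is empty. A beam also stops at a solid block, at the tank and at the edge of the board. It is *absorbed* if it stops without effect. The puzzle is solved when a beam hits the goal.

**Example 5.** Dots denote empty cells. A beam coming down on the first mirror below is reflected and pushes the second.

```
↓
◣ · ◣ ·     becomes     ◣ · · ◣
```

A beam coming up at the first mirror is absorbed, provided that the cell above the mirror is occupied. We use the first effect for writing and the second for reading.

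We describe gadgets by their ports, in the style of [5]. A *wire* is a path of cells that has a mirror at each bend and is otherwise empty. Wires may cross at right angles in an empty cell. A *gadget* is a rectangle with some wire ends, its *ports*, on the boundary. The goal is a gadget with one port.

In a *circuit*, each port is wired to another port, wired to the tank's column, or *closed* by a solid block. A wire from the tank's column is a *trigger*. All unused cells are solid. Beams will meet bends only on their reflecting sides, so wires never move.

Suppose that a circuit has $O(1)$ gadgets, each with $O(1)$ ports, $O(1)$ rows and $O(m)$ columns. Then it fits on a board with $O(1)$ rows and $O(m)$ columns. Indeed, stack the gadgets, lead each port west along a row of its own, and give each connection a column of its own. The tank gets the leftmost column, so a beam that comes back along a trigger is absorbed.

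```
B · on the left is the entrance to the track.

  ◤ ◥ ◤ ◥ ◤ ◥ ◤ ◥ ■       ◤ ◥ ◤ ◥ ◤ ◥ ◤ ◥ ■     ■ ■ · ■ ■ ■ · ■
B · · · · ◣ · · · ◥     B · · · · ◣ · · · ◥     ■ ◤ ◢ ■ ■ ◤ ◢ ■
  ■ · · · ■ · · · ·       · ◣ · · ◢ · · · ■     · ◣ · · · · · ·
  ■ · · ◣ · · ◢ · ·       · ■ · ◣ · · ◢ · ■     ■ · ■ ■ ■ · ■ ■
    0 W     1   E F       W′  W     E′  E

      (a) dial                (b) lock           (c) conveyor
```

*Figure 1. A dial of length 8 with outlets 0 and 1, a lock of length 8, and two stations of a conveyor.*

**The dial gadget** is shown in Figure 1a. Its length $\ell$ is a multiple of 4. One mirror ◣, the *hand*, lies on the *track* $(0,0),\dots,(\ell-1,0)$. The west end of the track is the port $B$. The east end leads through a bend to the port $F$.

Above cells $2i$ and $2i+1$ stands an arch ◤◥. We call these two cells *partners*, and call the south side of cell $x$ *contact $x$*. Suppose that the hand is at $p$. Then $F$ is connected, through the hand and the arch, to the contact of the partner of $p$. A beam entering contact $p$ is absorbed, since the arch blocks the push. Every other contact is connected to its partner.

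Below the track, wire each contact $4s+3$ to contact $4s+6$. This gives a line whose ends are $W$ (contact 2) and $E$ (contact $\ell-1$). Close each contact $4s$, and lead contact $4s+1$ straight down as *outlet $s$*. The connections are then as follows.

| position of the hand | connected pairs | the dial is |
|---|---|---|
| $4s$ | $W$–$E$, and $F$–outlet $s$ | *on* |
| $4s+1$ | $W$–$E$ | *on* |
| $4s+2$ | $F$–$E$ | *off* |
| $4s+3$ | $F$–$W$ | *off* |

A beam entering $B$ advances the hand by one cell, unless it is at the end of the track. All other beams not listed in the table are absorbed. Outlets are closed unless we say otherwise.

**The lock gadget** is shown in Figure 1b. It is a dial in which $F$ is closed and the outlets are replaced by a second line. This line joins each contact $4s+1$ to contact $4s+4$, and its ends are $W'$ (contact 0) and $E'$ (contact $\ell-3$). If the lock is on, then $W$–$E$ is open and the second line absorbs beams from both ends. If it is off, the roles are exchanged. In particular, the two lines are never open together.

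A *cyclic* dial or lock is an idealized one whose hand advances from $\ell-1$ to $0$. Lemma 7 will show how to realize these.

**The switchboard gadget** lets the player rewire a circuit in prescribed ways. Consider a fixed finite set of triggers and gadget ports. A *mode* is a set of disjoint pairs of them. In a *shot in that mode*, the pairs are wired together, everything else is closed, and one trigger is fired.

**Lemma 6.** *Given a fixed finite list of modes, we can complete the given gadgets to a circuit by adding $O(1)$ dials, locks and triggers, so that the following hold.*

*(a) The passage of any shot through the given gadgets is an initial part of the passage of a shot in one of the modes.*

*(b) By advancing each new hand at most three cells, the player can make the circuit behave as any chosen mode.*

*The new dials and locks may be cyclic. If they are not, (b) holds as long as their hands have room.*

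*Proof.* A *fan* is a binary tree of dials, with the port $F$ of each child wired to $W$ or $E$ of its parent. Its *root* is the free port $F$, and its *leaves* are the free ports $W$ and $E$. Suitable positions modulo 4 connect the root to any chosen leaf.

Give each port or trigger $\pi$ a fan with one leaf $(\pi,\mu)$ for every mode $\mu$. If $\pi$ is a port, attach it to the root. For each pair $\{\pi,\pi'\}\in\mu$, join $(\pi,\mu)$ to $(\pi',\mu)$ by a wire, called a *link of $\mu$*. Close the unused leaves.

For each original trigger $\tau$, attach a second fan to the fan of $\tau$, root to root. For each mode $\mu$, one leaf of this second fan is fed by a new trigger, called a *guard of $\mu$*.

Now add one lock for every guard and link that belong to different modes. Insert one of its lines into the guard and the other into the link. Finally, give the port $B$ of every new dial and lock its own trigger.

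Shots into these last triggers do not reach the given gadgets. Suppose that a beam gets through a guard of $\mu$. Then every link of every other mode is blocked by a lock, and nothing moves while the beam travels. So the beam is absorbed whenever it takes a leaf $(\pi,\mu')$ with $\mu'\ne\mu$. It is also absorbed if it runs backwards along a guard. It can therefore get from $\pi$ to $\pi'$ only if $\{\pi,\pi'\}\in\mu$. This proves (a).

For (b), set all fans to $\mu$. Set each lock to open its link if that link belongs to $\mu$, and to open its guard otherwise. All links and guards of $\mu$ are then open. ∎

Most of our modes are *routes*. A route is a list of *tests* $P\to P'$, where $P$ and $P'$ are ports of one gadget, followed by a final port. The mode wires a trigger to the entry of the first test, each exit to the next entry, and the last exit to the final port.

In every route below the ports are distinct, and a beam that fails a test either stops or leaves by a port that is not on the route. So the final port is reached exactly when all tests succeed. The test *on* is $W\to E$. The test *off* is $E\to F$ or $W\to F$, and we include a mode for each choice. Neither test sends a beam into an outlet.

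**The magazine gadget** replaces a hand that has reached the end of its track by a fresh one. It is shown in Figure 2.

```
  ■ ■ ■ ■ ■ ■ ■ ■ ■ ■ ■ ■ ■ ◤ · · · · T
K · · · · · · · · · · · · · · · · · ■
  ■ ■ ■ ■ ■ ◤ ◥ ◤ ◥ ◤ ◥ ◤ ◥ · ■ ■ ■ ■
B · · · · · · · · · ◣ · · · · ◥ ■ ■ ■
  ■ ◣ ◣ ◣ ■ · · · · ■ · · · · · ■ ■ ■
J · ◣ · · ◥ · · · ◣ · · ◢ · · · ■ ■ ■
          L X Y W     1   E S F
```

*Figure 2. A dial of length 8 with $r=3$ spare mirrors.*

Extend the track westwards under a solid roof, and put $r$ spare mirrors directly below the extension. Below them runs one more mirror, the *loader*. A beam into $J$ advances the loader. A beam into $L$ is reflected by the loader and pushes the spare above it onto the track.

At the other end, add an *exit cell* $(\ell,0)$ to the track. It is crossed by a vertical wire, the *shaft*, which has ports $S$ and $T$ and a bend at $(\ell,3)$. Beams into $S$ lift a mirror from the exit cell to $(\ell,2)$. Beams into $K$ then push it east into a dump of $r$ cells. Finally, contacts 0 and 1 are led out as ports $X$ and $Y$. In a lock, contact 4 is led out as well, so that its wire to contact 1 can be restored by a mode.

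Free access to these ports would let the player cheat, for instance by emptying a lock. The next lemma prevents this with a second switchboard. That switchboard is needed only when a hand completes a turn, so ordinary dials suffice for it.

**Lemma 7.** *Let $\Gamma$ be a circuit of $O(1)$ gadgets, each with $O(1)$ ports, $O(1)$ rows and $O(m)$ columns, containing $O(1)$ cyclic dials and locks. Let $r=O(m)$. There is a board with $O(1)$ rows and $O(m)$ columns such that:*

*(a) if the board has a solution, then $\Gamma$ has one with at most as many shots;*

*(b) if $\Gamma$ has a solution in which no hand passes from its last cell to $0$ more than $r$ times, then the board is solvable.*

*Proof.* Give every cyclic dial or lock $D$ a magazine with $r$ spares. Outlets $s\ge1$ keep their wiring. For each $D$ and each trigger $\tau$ of $\Gamma$, add an ordinary dial $f(D,\tau)$, called a *flag of $D$*. All flags are initially on.

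The *running mode* reproduces the wiring of $\Gamma$, including that of contacts 0 and 1, with two changes. Each trigger $\tau$ first passes the test *on* of $f(D,\tau)$ for every $D$. Also, the shaft of each lock is inserted into its line $W'$–$E'$.

For each $D$ and each flag $f$ of $D$ we add the following *service routes*, fired from one extra trigger. Here "all off" tests every flag of $D$.

| route | tests | final port | purpose |
|---|---|---|---|
| 1 | $T\to F$; $f$ on | $B$ of $f$ | turn a flag off |
| 2 | all off | $S$ | lift the old hand |
| 3 | all off | $K$ | discard it |
| 4 | none | $J$ | move the loader |
| 5 | all off; $F\to B$ | $L$ | load a new hand |
| 6 | all off; $X\to Y$ | $B$ | push it to cell 0 |
| 7 | $Y\to F$; $f$ off | $B$ of $f$ | turn a flag on |

Apply Lemma 6 to these modes, using ordinary dials and locks.

For (b), follow the solution of $\Gamma$ in the running mode. Whenever a hand reaches its exit cell, use routes 1–7 in order, pushing the old hand as far into the dump as possible. This puts a new hand on cell 0 and takes $O(1)$ changes of mode. So the flags and the hands of the new switchboard advance $O(r)$ cells in total, and tracks of length $O(m)$ suffice for them.

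For (a), let the *hand* of $D$ be the mirror most recently placed on its track. We claim that three statements always hold.

(i) The extended track holds at most one mirror.

(ii) If all flags of $D$ are off, cells $1,\dots,\ell-1$ are empty.

(iii) If some flag of $D$ is on, the hand is on one of the cells $0,\dots,\ell$, or $D$ is a lock and the hand is in its shaft.

Statement (i) holds because only route 5 loads a mirror, and its test $F\to B$ needs an empty track.

For (ii), the last flag is turned off by route 1, whose test puts the hand on the exit cell. From then on, shots in the running mode are stopped at the flags. Route 6 cannot push a mirror beyond cell 0, since a mirror there blocks $X\to Y$.

For (iii), the statement holds initially. Later, the first flag is turned on by route 7, whose test puts the hand on cell 0. From then on, routes 2, 3, 5 and 6 fail. In the running mode the hand can advance only as far as the exit cell. Only in a lock can it then be lifted, and it cannot leave the shaft.

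Define the *virtual position* of $D$ to be $p$ if the hand is on a cell $p\in\{1,\dots,\ell-1\}$, and $0$ otherwise. By (ii), service shots change no virtual position. They also never enter an outlet $s\ge1$: only route 5 enters $F$, and it does so when (ii) applies.

Now consider a shot in the running mode that gets past the flags. Then (iii) applies to every $D$. If the hand is on one of the cells $0,\dots,\ell-1$, then $D$ acts as the cyclic gadget does, except that an old hand left in the shaft may stop the beam.

Otherwise the hand is on the exit cell or in the shaft, and we claim that the only connection is $W$–$E$. In a dial, $F$ leads into the closed shaft, and the outlets lead to closed contacts. In a lock, the hand blocks $W'$–$E'$. A beam into $B$ is absorbed by the hand, or in a lock possibly at the closed port $F$. This proves the claim, and $W$–$E$ is also connected at position 0.

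Thus every shot either acts on the virtual positions and the other gadgets as a shot in $\Gamma$, or leaves them unchanged. ∎

**The tape gadget** consists of an upper cyclic dial, a lower cyclic dial reflected top to bottom, and a row between them, the *conveyor*. Both dials have length $32m$, and both ends of the conveyor are ports. The east end is used only as an exit.

For $1\le s<8m$, a wire joins the two outlets numbered $s$. It crosses the conveyor in a cell called *station $s$* and has a bend directly above that cell, as in Figure 1c. The conveyor carries $m$ mirrors ◣, called $M_0,\dots,M_{m-1}$ from west to east.

When both hands are at $4s$, two operations are available at station $s$.

- A *probe* is the test from the lower $F$ to the upper $F$. It succeeds exactly when the station is empty. It never moves anything, because the bend blocks a push to the north.
- A *shove* is a beam into the upper $F$. If the station is empty, it has no effect. If the station holds $M_k$ with $k<m-1$, it pushes $M_{k+1}$ one cell east, provided there is room. If the station holds $M_{m-1}$, the beam leaves by the east end.

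The tape *stores $b_0\dots b_{m-1}$ with offset $d$* if each $M_k$ is at station $d+4k+b_k$.

**The counter gadget** consists of two such dials of length $4m$, with no conveyor. Their outlets $1,\dots,m-1$ are joined directly, and the upper outlet 0 is a port. It stores $s$ modulo $m$ when both hands are at $4s$. The test from the upper $F$ to outlet 0 succeeds exactly when $s=0$. The test from the upper $F$ to the lower $F$ succeeds exactly when $s\ne0$.

### 2.1 The reduction

**Proposition 8.** *Fix a sweeping machine. There is a local map from inputs $u\in\{0,1\}^m$ to boards with $O(1)$ rows and $O(m)$ columns, such that the board is solvable exactly when the machine accepts $u$ within $m$ passes. Every solution has at least as many shots as a shortest accepting run has steps.*

*Proof.* We describe the simulation by routes through cyclic dials, and then apply Lemmas 6 and 7.

*Finite control.* A *flowchart* is a finite directed graph without loops. A node may *offer* some routes, which the player can fire any number of times while at that node. An edge may *demand* a test, which must succeed for the edge to be taken.

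To implement a flowchart, use one cyclic dial of length $4m$ for each node and each edge. Initially only the dial of the start node is on. Every route begins by testing all these dials, so it works only for one particular set of dials that are on.

For the set $\{v\}$, include the routes offered by $v$. For each edge $e$ from $v$ to $v'$, include four more routes:

| dials that are on | rest of the route |
|---|---|
| $\{v\}$ | the test of $e$, then $B$ of $e$ |
| $\{v,e\}$ | $B$ of $v$ |
| $\{e\}$ | $B$ of $v'$ |
| $\{e,v'\}$ | $B$ of $e$ |

A dial switches between on and off after at most two advances, and the route then stops working. So the possible plays are exactly the walks in the flowchart that meet its demands. An edge costs $O(1)$ shots.

*Moving a hand.* A flowchart can force a hand from $4s$ to exactly $4s+4$. A first node offers "on, then $B$", and its outgoing edge demands *off*. The hand cannot pass $4s+2$ and must reach it. A second node offers "off, then $B$", and its outgoing edge demands *on*. The hand cannot pass $4s+4$ and must reach it. We can thus increment counters, and move both hands of a tape to the next station.

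*Passes.* Use one tape gadget and one counter for each tape of the machine. Initially the offsets are 1. Before a pass on a tape with offset $d$, its hands are at station $d$.

The pass has $m$ rounds, counted by the counter. Round $k$, for $0\le k<m$, handles cell $k$ and moves the hands from station $d+4k$ to station $d+4k+4$. After the last round, $m$ idle rounds bring the hands around to station $d$ again. After a writing pass they move two stations further. Rounds on different tapes can be interleaved freely.

One more counter lets the flowchart refuse to start more than $m$ passes. Each writing pass will increase the offset by 2, so all probes and shoves take place at stations below $6m$.

*Reading.* To read the bit $b$ in round $k$, the flowchart demands a probe at station $d+4k+1-b$. This succeeds exactly when $b=b_k$.

*Writing.* Let $b'_k$ be the bit to be written in round $k$, and put $t_k=d+4k+2+b'_k$. Before round 0, the flowchart offers shots into the west end of the conveyor. In round $k$ it demands probes at stations $d+4k$ and $d+4k+1$, and then offers shoves at $t_k$. In the last round it demands instead that a shove at $t_k$ come out at the east end.

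The player can complete the pass by pushing $M_0$ to $t_0$ at the start, and $M_{k+1}$ to $t_{k+1}$ in round $k$. This takes $O(1)$ shots per mirror.

No other outcome is possible. We show by induction that, once the probes of round $k$ have succeeded, $M_j$ is at $t_j$ for all $j<k$, and $M_j$ has not moved for all $j>k$. This holds for $k=0$, since shots into the west end move only $M_0$.

If it holds for $k$, then $M_k$ is the only mirror that can be at $t_k$. Suppose that $k<m-1$. If $M_k$ is not at $t_k$, the shoves do nothing, so $M_{k+1}$ stays in place and a probe of round $k+1$ fails. If $M_k$ is at $t_k$, the shoves move only $M_{k+1}$. This proves the induction step. For $k=m-1$, the final test moves nothing, and succeeds only if $M_{m-1}$ is at $t_{m-1}$.

A completed writing pass therefore leaves $b'_0\dots b'_{m-1}$ stored with offset $d+2$. The tape is not read before the pass is complete.

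*Assembly.* Replace each transition of the machine by the corresponding piece of flowchart, and let the accepting nodes offer a route to the goal. The flowchart does not depend on $m$. Apply Lemma 6 with cyclic dials and locks of length $4m$. The resulting circuit $\Gamma$ is solvable exactly when the machine accepts within $m$ passes, and every simulated step costs at least one shot.

A run with at most $m$ passes gives a solution of $\Gamma$ with $O(m^2)$ shots, including those that change the mode. Every cyclic dial and lock has length at least $4m$, so each hand makes $O(m)$ turns. Lemma 7 now gives the board.

Apart from the mirrors on the first conveyor, the board is a union of $O(1)$ rectangles, each filled with a pattern of constant period. Their coordinates are easily computed from $m$. Each cell of the first conveyor depends on at most one bit of $u$. So the map is local. ∎

The next lemma gives the matching upper bound. Like the verification lemma in [2], it uses the reversibility of the laser.

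**Lemma 9.** *A solvable board with $h$ rows, $w$ columns and $n=hw$ cells has a solution with at most $n(h+w-2)+1\le n^2$ shots. Moreover, LaserTank belongs to $\mathcal Q$.*

*Proof.* Each mirror can be pushed in only one horizontal and one vertical direction, so it moves at most $h+w-2$ times. Absorbed shots can be omitted. This gives the bound.

Form a graph whose vertices are the sides of the cells. An empty cell contributes two edges, joining its opposite sides. A mirror contributes one edge, joining its reflecting sides. Other pieces contribute none. All degrees are at most 2. The beam is the path that starts at the east side of the tank, and the other end of this path tells us what is hit.

A push or a relocation of the tank changes $O(1)$ edges. Store each path or cycle as a sequence in a balanced tree that supports splitting, concatenation and reversal, as in [10]. Each update, and each search for the end of a path, then takes $O(\log n)$ word operations. Store the occupied cells of the tank's column in another search tree.

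Now repeatedly guess the row of the next shot, check that the tank can drive there, and carry out the shot. This takes time $\tilde O(n^2)$ and space $\tilde O(n)$. ∎

*Proof of Theorem 1.* Membership is Lemma 9. For hardness, compose Lemma 4 with Proposition 8. The number of rows depends only on the fixed machine $U$. We let $H$ be the largest number of rows needed for $U$ and for the two machines in the next proof, and pad boards with solid rows. ∎

*Proof of Theorem 3.* The upper bound in (a) is Lemma 9. For the lower bound, take a machine that reads its first tape, makes a full pass over its second tape for every two cells read, and then accepts. It uses at most $m$ passes and takes $\Omega(m^2)$ steps. Apply Proposition 8.

For (b), list the $3C$ literals, using names of $\lceil\log_2V\rceil$ bits. A sweeping machine guesses a value for each occurrence of a variable and checks the clauses. It then sorts the occurrences by name. By comparing the list with a copy shifted by one record, it checks that equal names received equal values. This takes $O(\log V)$ passes, so Proposition 8 applies with $m=O(C\log V)$.

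Dell and van Melkebeek [4] proved that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, there is no $\varepsilon>0$ for which 3-SAT has a polynomial-time reduction to any language with outputs of $O(V^{3-\varepsilon})$ bits. After repeated clauses are removed we have $C=O(V^3)$, and the last claim follows. ∎

### 2.2 The lower bounds

*Proof of Theorem 2(a).* We may assume that $c$ is rational and $2<c<c_0$. This gives $c<3$ and
$$\frac{c^2}{2}<1+\frac{c}{c-2}.\tag{1}$$
Suppose that for every $\delta>0$ there is an algorithm with time $O(n^c)$ and space $O(n^\delta)$.

Write $\mathsf D(d)$ for deterministic time $n^{d+O(\delta)}$ with space $n^{O(\delta)}$. Write $\mathsf N(x)$ for nondeterministic time $n^{2x+O(\delta)}$ with space $n^{x+O(\delta)}$. The hidden constants may grow along an inclusion, but do not depend on $\delta$. The final contradiction uses finitely many inclusions, with rational parameters that do not depend on $\delta$, so $\delta$ can be chosen last.

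First,
$$\mathsf N(x)\cup\mathsf{coN}(x)\subseteq\mathsf D(cx)\qquad(x\ge1).\tag{2}$$
Indeed, padding the input to length $n^{x+O(\delta)}$ puts a language of $\mathsf N(x)$ into $\mathcal Q$. Run the assumed algorithm on the board from Theorem 1, computing each cell when it is requested. Deterministic classes are closed under complement, which covers $\mathsf{coN}(x)$.

For $A\in\mathsf D(d)$ and $1\le x<d$, cut the computation into $n^x$ equal blocks. Let $A_x$ consist of the accepted inputs, each together with the list of configurations at the block boundaries. We pad these strings to length $n^{x+O(\delta)}\ge n^x$. Guessing the list shows that
$$A_x\in\mathsf N(y)\ \Longrightarrow\ A\in\mathsf N(xy)\qquad(y\ge1),\tag{3}$$
where the complexity of $A_x$ is measured in its own input length.

*First induction.* Suppose that $g\ge c$ and $\mathsf D(g)\subseteq\mathsf N(c/2)$. This is trivially true for $g=c$. By (2),
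$$\mathsf{coN}(g/c)\subseteq\mathsf N(c/2).\tag{4}$$
Let $A\in\mathsf D(1+2g/c)$. A wrong list can be exposed by guessing a block and running it, so $A_1\in\mathsf{coN}(g/c)$. Then (4) and (3) give $A\in\mathsf N(c/2)$.

So $g$ can be replaced by $1+2g/c$. Under iteration these values increase to $c/(c-2)$. By (1), we can fix $g\ge c$ that satisfies both (4) and $c^2/2<1+g$.

*Second induction.* Call $\rho>0$ *admissible* if $\mathsf D(d)\subseteq\mathsf N(\rho d/c)$ for all sufficiently large $d$. Trivially, $c/2$ is admissible.

Let $\rho$ be admissible, and let $A\in\mathsf D(d)$ with $d$ large. Put $x=\rho d/(\rho+g)$, so that $\rho(d-x)=gx$. Whether a single block is wrong depends only on the input and two configurations, which have total length $O(n)$. As a language of such triples, this question lies in $\mathsf D(d-x)\subseteq\mathsf N(gx/c)$. Guessing the wrong block therefore shows that $A_x\in\mathsf{coN}(g/c)$. By (4) and (3), $A\in\mathsf N(cx/2)$. Hence
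$$\rho'=\frac{c^2}{2(\rho+g)}\,\rho$$
is admissible. While $\rho\ge1$, the factor is at most $c^2/(2(1+g))<1$. So finitely many steps give an admissible $\rho<1$.

By (2), there is then a constant $d_0\geq 1$ such that $\mathsf D(d)\subseteq\mathsf D(\rho d)$ for all $d\ge d_0$. For an integer $k>d_0+2$ and small enough $\delta$, we get
$$\mathrm{DTIME}(n^k)\subseteq\mathsf N(k)\subseteq\mathsf D(ck)\subseteq\mathsf D(d_0)\subseteq\mathrm{DTIME}(n^{k-1}).$$
This contradicts the deterministic time hierarchy theorem. ∎

*Proof of Theorem 2(b).* Suppose that such an algorithm exists, with $\varepsilon<1$ rational, and put $\theta=1-\varepsilon/3$. Padding and Theorem 1 show, for every rational $x\ge1$, that nondeterministic time $n^{2x}$ with space $n^x$ is contained in nondeterministic time $n^{2\theta x}$ with space $n^{\theta x}$. Iterating gives $\mathrm{NP}\subseteq\mathrm{NTIME}(n^2)$, contrary to the nondeterministic time hierarchy theorem [3]. ∎

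The hardness results and lower bounds remain true if further kinds of pieces are allowed, since our boards are still legal instances. Lemma 9 does not cover the movable blocks of [2], which can be pushed in all four directions.

We have not tried to make $H$ small. Elongated boards are necessary for the quadratic number of shots, since by Lemma 9 a solvable square board needs only $O(n^{3/2})$ shots. We leave open whether square boards are complete for nondeterministic time $\tilde O(n^{3/2})$ with space $\tilde O(n)$.

## References

1. Adachi, A., Iwata, S., Kasai, T.: Some combinatorial game problems require $\Omega(n^k)$ time. J. ACM 31(2), 361–376 (1984)
2. Alexandersson, P., Restadh, P.: LaserTank is NP-complete. arXiv:1908.05966 (2019)
3. Cook, S.A.: A hierarchy for nondeterministic time complexity. J. Comput. Syst. Sci. 7(4), 343–353 (1973)
4. Dell, H., van Melkebeek, D.: Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. J. ACM 61(4), article 23 (2014)
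5. Demaine, E.D., Grosof, I., Lynch, J., Rudoy, M.: Computational complexity of motion planning of a robot through simple gadgets. In: FUN 2018. arXiv:1806.03539
6. Dor, D., Zwick, U.: SOKOBAN and other motion planning problems. Comput. Geom. 13(4), 215–228 (1999)
7. Gurevich, Y., Shelah, S.: Nearly linear time. In: Logic at Botik '89, LNCS 363, 108–118 (1989)
8. Kaye, R.: Minesweeper is NP-complete. Math. Intelligencer 22(2), 9–15 (2000)
9. Mudigonda, A.S., Williams, R.R.: Time-space lower bounds for simulating proof systems with quantum and randomized verifiers. In: ITCS 2021. arXiv:2012.00330
10. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. 26(3), 362–391 (1983)
11. Williams, R.: Time-space tradeoffs for counting NP solutions modulo integers. Comput. Complexity 17(2), 179–219 (2008)
12. Williams, R.: Alternation-trading proofs, linear programming, and lower bounds. ACM Trans. Comput. Theory 5(2), article 6 (2013). arXiv:1001.0746
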